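\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{The Round Complexity of Knowledge Transfer from a Similar Task\\ in Non-Convex Federated Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual edge learning rests on the expectation that a similar prior task makes a new task faster to learn. We determine how much faster, for smooth non-convex objectives. A platform knows the prior objective completely and seeks an $\epsilon$-stationary point of a new objective held by edge nodes. The two gradients differ by at most $\psi$, their difference is $\tau$-Lipschitz, and the initial gap is $\Delta$. Standard methods take $T=\Delta\tau/\epsilon^2$ communication rounds, while known lower bounds give only $\min\{T,\psi^2/\epsilon^2\}$. No rounds are needed if $\psi<\epsilon$. We show that once $\psi/\epsilon$ exceeds an absolute constant, the optimal number of rounds is
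\[
T\cdot\exp\Big(-\Theta\Big(\frac{\epsilon}{\psi}\sqrt{\log T}\Big)\Big),
\]
up to a factor $O(\log T)$. Thus similarity gives an unbounded speed-up, which a new multiscale extrapolation algorithm attains. Yet no use of the prior task, whether by warm start, regularization or replay, reduces the exponent of $T$. The lower bound holds for randomized protocols with derivatives of all orders, any finite number of local queries and messages of any size. It also holds for model-agnostic meta-learning. As a special case, the same expression is the dimension-free complexity of finding stationary points of functions that are both smooth and Lipschitz.
\end{abstract}

\section{Introduction}

Edge nodes have little data and communicate at a high cost, so it is attractive to reuse what was learned on earlier tasks. Yue, Ren, Xin, Lin and Zhang \cite{yue} proposed an architecture for doing so. Edge nodes jointly train a meta-model, and a platform supplies knowledge of a prior task through a regularizer. One stated purpose of this knowledge is faster training, and their experiments show such an effect.

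Their analysis offers two kinds of guarantee. The first is that ADMM-FedMeta reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds. This bound makes no use of task similarity. The second concerns moving a trained model to a similar task, and its error term contains a floor $\psi$ set by the dissimilarity of the tasks. Between the two lies the question on which fast continual learning depends:
\begin{quote}
\emph{A similar task gives accuracy $\psi$ for free. How many rounds does it save when the required accuracy $\epsilon$ is smaller than $\psi$?}
\end{quote}

This question is particularly natural in meta-learning. Known speed-ups from a similar objective come from similarity of Hessians. But the meta-gradient already contains the Hessian of the loss. The gradient and Hessian similarity assumed in \cite{yue} therefore bound the difference between meta-gradients, and give no comparable bound on the difference between meta-Hessians. We need to know the value of first-order similarity itself.

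Write $K=\psi/\epsilon$, and let $T=\Delta\tau/\epsilon^2$ be the usual round bound. The standard hard function with $d$ stages has gradients of order $\epsilon\sqrt d$, so it yields only the lower bound $\min\{T,K^2\}$ \cite{carmon,patel}. For fixed $K$, this leaves every answer between a constant and $T$ possible. We show that the answer is $T^{1-o(1)}$, that it is nevertheless $o(T)$, and we identify the saving.

Our contributions are the following.
\begin{itemize}
\item We give a deterministic algorithm that needs $O\big(T\exp(-c\sqrt{\log T}/K)\big)$ rounds (Theorem~\ref{thm:upper}). Each node evaluates one value and one gradient per round. The platform extrapolates the optimization path at every scale and corrects each extrapolation with the prior objective.

\item We prove that, for $K$ above an absolute constant, every protocol needs $\Omega\big(K^{-2}T\exp(-C\sqrt{\log T}/K)\big)$ rounds (Theorem~\ref{thm:lower}). The hard function is built from an entropy of the tail norms of the parameter vector. Unlike that of the standard chain, its Lipschitz constant does not grow with its length.

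\item We deduce that the logarithm of the best speed-up is $\Theta(\sqrt{\log T}/K)$, up to an additive $O(\log\log T)$. The lower bound carries over to meta-learning with a non-trivial adaptation step. With a constant prior objective, the two theorems also give the complexity of finding stationary points of smooth Lipschitz functions.
\end{itemize}

\section{Related Work}

We review four lines of work.

\textbf{Federated Meta-Learning and Continual Learning.} Federated versions of model-agnostic meta-learning (MAML) \cite{finn} are analyzed in \cite{lin,fallah,yue}. Regularization \cite{ewc} and replay \cite{gem} are standard ways of carrying knowledge between tasks. Warm-started methods for changing non-convex objectives are studied in \cite{hazan,hallak}. We give the platform the entire prior objective, so our lower bound covers all these uses of a prior task.

\textbf{Optimization with Similar Objectives.} If two objectives have Hessians within $\tau$, then $O(\Delta\tau/\epsilon^2)$ accesses to the expensive one suffice \cite{mime,aux,proxy}. The base step of our algorithm is a trust-region form of the corrected proximal step in \cite{proxy}. The closest lower bound is that of Patel et al.\ \cite{patel}. In our notation it gives $\Omega(\min\{T,K^2\})$ rounds for distributed zero-respecting algorithms with first-order heterogeneity $\psi$. Theorem~\ref{thm:lower} applies to that setting and raises the bound to $T^{1-o(1)}$ already for constant $K$.

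\textbf{Complexity of Stationary Points.} Carmon et al.\ \cite{carmon} proved that gradient descent is optimal for smooth functions in high dimension when the gradient norm is unconstrained. We use their gated chains and their treatment of large queries, the random embedding of \cite{ws,carmon}, and the odd--even splitting of \cite{as}. Faster methods exist in low dimension \cite{bm,hz}, whereas our speed-up is dimension-free. Goldstein stationarity of non-smooth Lipschitz functions is a different criterion, studied in \cite{cutkosky,kornowski}.

\textbf{Multiscale Arguments.} A path in Hilbert space cannot turn sharply at all scales without becoming much longer than its chord. This fact underlies \cite{bourgain,jones}, and a similar variance argument underlies selective prediction \cite{drucker,qv}. Our algorithm turns it into a saving in queries. The entropy in our lower bound is a form of Grenander's monotone likelihood problem \cite{grenander}, and we smooth it by the method of Lasry and Lions \cite{ll}.

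\section{Continual Edge Learning with a Known Prior Task}

Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants. A function is $\tau$-smooth if its gradient is $\tau$-Lipschitz. Inequalities between vectors are coordinatewise, and $x_+$ and $x_-$ are the positive and negative parts of $x$.

\subsection{Problem Formulation}

Each edge node $i\in\mathcal I$ holds an objective $F_i:\R^n\to\R$, and the platform holds a prior objective $F_p$. Given weights $w_i\ge0$ with sum one, define
\begin{equation}\label{eq:problem}
F(\theta)=\sum_{i\in\mathcal I}w_iF_i(\theta)+\lambda D_h(\theta,\theta_p),\qquad
f(\theta)=F_p(\theta)+\lambda D_h(\theta,\theta_p),\qquad g=F-f .
\end{equation}
Here $\lambda\ge0$, and $D_h(\cdot,\theta_p)$ is a Bregman divergence from a prior model. In federated meta-learning, task $i\in\mathcal I\cup\{p\}$ has a support loss $L_i^s$ and a query loss $L_i^q$, and
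\begin{equation}\label{eq:maml}
F_i(\theta)=L_i^q\big(\theta-\alpha\nabla L_i^s(\theta)\big).
\end{equation}
Then $F$ is the objective of \cite{yue}. The case $\alpha=0$ is ordinary federated learning. A point $\theta$ is an \emph{$\epsilon$-FOSP} if $\norm{\nabla F(\theta)}\le\epsilon$.

\begin{definition}[Transfer protocol]
The platform knows $f$, the regularizer and the problem parameters, and its computation is unrestricted. In each round, every node makes up to $M$ adaptive queries to its own objective or losses. A query returns the value and all derivatives that exist at the query point. At the end of the round, all information is shared among the nodes and the platform. After the last round, the platform outputs a point. The protocol may be randomized.
\end{definition}

\subsection{A Multiscale Extrapolation Algorithm}

The algorithm takes a starting point $\theta^0$, a bound $\Delta$ on the initial gap, and bounds $\psi$ and $\tau$ on the Lipschitz and smoothness constants of $g$. Put
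\[
K=\psi/\epsilon,\qquad T=\Delta\tau/\epsilon^2 .
\]
We assume $T\ge2$ throughout, and $K\ge1$ for the algorithm. Its parameters are
\begin{gather*}
J=\lceil\log_2(54T)\rceil+1,\qquad j_0=\lceil\log_2J\rceil,\qquad
A=\big(\sqrt J/K\big)^{1/2},\qquad N=\lceil192\sqrt J\rceil,\\
\gamma=\frac1{4\cdot10^6K\sqrt J},\qquad
\eta_j=\frac\epsilon9\Big(1-\frac j{2J}\Big),\qquad
s_j=\frac{\epsilon}{3\tau}\,2^j(1+\gamma)^{(j-j_0)_+}\qquad(0\le j\le J).
\end{gather*}

\medskip
\noindent\textbf{Algorithm 1 (Multiscale Transfer).} Run $\textsc{Descend}_J(\theta^0)$, defined recursively as follows.
\begin{itemize}
\item \textbf{Base step $\textsc{Descend}_0(x)$.} Obtain $\nabla g(x)$ in one round, and compute
\begin{equation}\label{eq:base}
x'\in\argmin_{\norm{y-x}\le s_0}\ f(y)+\ip{\nabla g(x)}{y}+\tau\norm{y-x}^2 .
\end{equation}
If $\norm{x'-x}<s_0$, stop the whole algorithm and output $x'$. Otherwise return $x'$.

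\item \textbf{Recursive step $\textsc{Descend}_{j+1}(x)$.}

(1) \emph{First descent.} Set $y=\textsc{Descend}_j(x)$.

(2) \emph{Extrapolation, performed only if $j\ge j_0$.} Let $e$ be the unit vector in the direction of $y-x$, chosen arbitrarily if $y=x$. Put $\rho_j=s_j/(192AK)$. For each integer $|k|\le N$, the platform minimizes $f$ over the closed ball of radius $\rho_j$ about $y+k\rho_je$. The nodes evaluate $F$ at $y$ and at these minimizers. If some minimizer $w$ satisfies
\begin{equation}\label{eq:test}
F(y)-F(w)\ge\eta_j\sqrt{\norm{w-y}^2+s_j^2/4},
\end{equation}
replace $y$ by $w$.

(3) \emph{Second descent.} Return $\textsc{Descend}_j(y)$.
\end{itemize}

We charge a separate round for each evaluation, so $M=1$ suffices for evaluating $F_i$, and messages have size $O(n)$. The platform solves its subproblems globally. This is efficient when $f$ is convex, but we claim no computational efficiency for general $f$.

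\section{Performance Analysis}

We first bound the number of rounds of Algorithm 1. We then prove the lower bound and combine the two.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:gap}
The functions $F$ and $f$ are continuously differentiable, $f$ is bounded below, and $F(\theta^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Task Similarity]\label{as:sim}
The difference $g=F-f$ is $\psi$-Lipschitz and $\tau$-smooth.
\end{assumption}

Assumption~\ref{as:sim} follows from the conditions of \cite{yue}, imposed on the support and query losses.

\begin{lemma}\label{lem:maml}
Suppose that all losses in \eqref{eq:maml} are $\mu$-smooth, have gradients bounded by $\beta$, and have $\zeta$-Lipschitz Hessians. Suppose that each node's losses differ from the corresponding prior losses by at most $\psi^g$ in gradient and $\psi^h$ in Hessian. Then Assumption~\ref{as:sim} holds with
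\[
\psi=(1+\alpha\mu)^2\psi^g+\alpha\beta\psi^h,\qquad \tau=2(1+\alpha\mu)^2\mu+2\alpha\beta\zeta .
\]
\end{lemma}
\begin{proof}
We have $\nabla F_i=(I-\alpha\nabla^2L_i^s)\nabla L_i^q(\phi_i)$, where $\phi_i=\theta-\alpha\nabla L_i^s(\theta)$. The two factors have norms at most $1+\alpha\mu$ and $\beta$. Replacing $i$ by $p$ changes them by at most $\alpha\psi^h$ and $(1+\alpha\mu)\psi^g$. Their Lipschitz constants in $\theta$ are at most $\alpha\zeta$ and $\mu(1+\alpha\mu)$. Both claims follow.
\end{proof}

This $\psi$ is the dissimilarity floor that appears in \cite[Theorem 2]{yue}. The next lemma is the invariant of Algorithm 1.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:gap} and~\ref{as:sim}, any point that Algorithm 1 outputs is an $\epsilon$-FOSP. If $\textsc{Descend}_j(x)$ returns a point $x'$, then
\begin{equation}\label{eq:inv}
F(x)-F(x')\ge\eta_j\sqrt{\norm{x'-x}^2+s_j^2}.
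\end{equation}
\end{lemma}
\begin{proof}
Two descents double $s_j$, so we must find a further factor $1+\gamma$. An accepted extrapolation supplies it. If none is accepted, then either the two descents differ enough to give slack in the triangle inequality, or they are long enough to profit from the decrease of $\eta_j$. The details are in Appendix~\ref{app:descent}.
\end{proof}

\begin{theorem}[Convergence and Communication Complexity]\label{thm:upper}
Under Assumptions~\ref{as:gap} and~\ref{as:sim}, with $K\ge1$, Algorithm 1 outputs an $\epsilon$-FOSP after at most
\[
C\,T\exp\big(-c\sqrt{\log T}/K\big)
\]
communication rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For fixed $K$, the saving over $T$ exceeds every power of $\log T$. The bound does not depend on the smoothness of the prior objective or of the regularizer.

\subsection{Limits of Knowledge Transfer}\label{sec:lower}

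We now build a function with a bounded Lipschitz constant whose gradient stays large until its last coordinate has been found. Fix an integer $d\ge2$ and a number $E>0$, and put $m=e^E$. For $y\in\R^d$, define the tail norms and their spacings by
\[
r_j(y)=\Big(\sum_{k\ge j}(y_k)_+^2\Big)^{1/2},\qquad r_{d+1}(y)=0,\qquad a_j(y)=r_j(y)-r_{j+1}(y).
\]
Let $\Xi=\{\xi\in\R^d:m\ge\xi_1\ge\dots\ge\xi_d\ge1\}$. For $\xi\in\Xi$, put $\xi_0=m$ and $\pi_j=\log(\xi_{j-1}/\xi_j)\ge0$, and define
\begin{equation}\label{eq:W}
W_\xi(y)=\sum_{j=1}^d\Big(a_j(y)\log\frac m{\xi_j}+\xi_j\Big)=\sum_{j=1}^d\pi_jr_j(y)+\sum_{j=1}^d\xi_j .
\end{equation}
The second expression shows that $W_\xi$ is convex and nondecreasing in $y$. With $B=1000$, set
\begin{equation}\label{eq:Q}
P(y)=\min_{\xi\in\Xi}W_\xi(y),\qquad Q(z)=\min_{y\in\R^d}\big\{P(y)+B\norm{z-y}\big\}.
\end{equation}
Both functions are nondecreasing and take values in $[0,md]$. The function $Q$ is $B$-Lipschitz, and $Q(z)=Q(z_+)$.

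Before the last coordinate is found, a gradient of $P$ combines unit tail vectors with total weight $E$. These occupy only $O(\log(md))$ scales, so their combination has norm at least about $E/\sqrt{\log(md)}$. Its norm can also be as large as $E$, which is why we pass to $Q$. The difficulty is that a minimum such as \eqref{eq:Q} can create stationary points where many different minimizers tie. The entropy form of $P$ prevents this through the following estimate, whose constant is independent of $E$ and $d$.

\begin{lemma}\label{lem:entropy}
If $\xi$ attains $P(y)$ and $w\le y$, then $P(w)\ge W_\xi(w)-7\norm{y-w}$.
\end{lemma}
\begin{proof}
We bound $W_\xi(w)-P(w)$ by the relative entropy between the two sequences of spacings, and bound that by $7\norm{y-w}$. See Appendix~\ref{app:entropy}.
\end{proof}

Call $z\in\R^d$ \emph{open} if $z_d\le1/2$, if $r_1(z)\ge1/5$, and if $r_{j-1}(z)\ge9/10$ implies $r_j(z)\ge1/5$ for $2\le j\le d$. Put
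\begin{equation}\label{eq:kappa}
\delta=10^{-6},\qquad \kappa=\min\Big\{\frac12,\ \frac{E}{3\sqrt{1+2\log(20md)}}\Big\}.
\end{equation}

\begin{lemma}\label{lem:ascent}
For every open $z^0$ there is a unit vector $v\ge0$ such that $\ip{\nabla Q(z)}{v}\ge\kappa$ at every point $z$ of differentiability with $\norm{z-z^0}<\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ascent}.
\end{proof}

\begin{theorem}[Lower Bound on Communication Complexity]\label{thm:lower}
There are absolute constants $K_0,c,C$ with the following property. Let $K\ge K_0$, $M\ge1$ and $n\ge CT^2\log(MT)$. Consider any transfer protocol in dimension $n$ that uses at most
\begin{equation}\label{eq:lower}
\frac{c\,T}{K^2}\exp\big(-C\sqrt{\log T}/K\big)-3
\end{equation}
rounds. Then there is an instance satisfying Assumptions~\ref{as:gap} and~\ref{as:sim} on which it fails to output an $\epsilon$-FOSP with probability at least $3/4$. The instance has $f=0$, $\lambda=0$ and two nodes of equal weight. Each $F_i$ is $C^\infty$, $\psi$-Lipschitz and $\tau$-smooth.
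\end{theorem}
\begin{proof}
We compose $Q$ with gates that keep its argument open, give the odd gates to one node and the even gates to the other, smooth the result, and embed it at random. Each round then reveals one coordinate. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Value of Prior Knowledge}

Let $R^*$ be the least number of rounds in which some transfer protocol finds an $\epsilon$-FOSP with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:gap} and~\ref{as:sim}. The local budget $M$ may be any finite number independent of the dimension.

\begin{corollary}\label{cor:rate}
If $K<1$, then $R^*=0$. If $K\ge K_0$ and $T$ exceeds an absolute constant, then
\[
\frac{c\,T}{\min\{K^2,\log T\}}\,e^{-C\sqrt{\log T}/K}\ \le\ R^*\ \le\ C\,T\,e^{-c\sqrt{\log T}/K}.
\]
In particular, $\log(T/R^*)=\Theta(\sqrt{\log T}/K)$ for $K_0\le K\le\sqrt{\log T}/\log\log T$.
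\end{corollary}
\begin{proof}
A continuously differentiable function that is bounded below has arbitrarily small gradients. If $\psi<\epsilon$, the platform can therefore output a point with $\norm{\nabla f}\le\epsilon-\psi$. The bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. When $K>\sqrt{\log T}$, apply Theorem~\ref{thm:lower} to the smaller class with $\psi=\epsilon\sqrt{\log T}$. In the range of the last claim, $2\log K\le\log\log T\le\sqrt{\log T}/K$.
\end{proof}

Transfer is thus close to all or nothing. Any accuracy above $\psi$ is free, while accuracy $\psi/K_0$ costs $T^{1-o(1)}$ rounds. A long history of similar tasks does not change this. Independent draws of the hard instance have gradients within $2\psi$ of each other, and the earlier draws carry no information about the next one.

The lower bound also holds when nodes adapt on the same loss on which they are evaluated.

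\begin{corollary}[Federated Meta-Learning]\label{cor:maml}
Let $T=\Delta\mu/\epsilon^2$, $K\ge K_0$ and $0\le\alpha\le1/(5\mu)$. The bound \eqref{eq:lower} holds for finding an $\epsilon$-FOSP of the objective \eqref{eq:problem}--\eqref{eq:maml} with initial gap at most $\Delta$. It holds with $\lambda=0$, prior losses equal to zero, and node losses $L_i^s=L_i^q$ that are $\mu$-smooth and $\psi$-Lipschitz and have Lipschitz Hessians.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:maml}.
\end{proof}

For these instances, the first-order dissimilarity given by Lemma~\ref{lem:maml} is at most $2\psi$. Finally, the results apply outside federated learning.

\begin{corollary}[Smooth Lipschitz Functions]
Consider $\tau$-smooth, $\psi$-Lipschitz functions with initial gap at most $\Delta$. For $K\ge K_0$ and large $T$, the dimension-free number of value and gradient queries needed to find an $\epsilon$-stationary point obeys both bounds of Corollary~\ref{cor:rate}. This holds for deterministic and for randomized algorithms.
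\end{corollary}
\begin{proof}
Run Algorithm 1 with $f=0$, taking the center of each ball in the extrapolation step. Conversely, one query to $(F_1+F_2)/2$ can be simulated in one round.
\end{proof}

Hence the $O(T)$ guarantee of gradient descent is not optimal for this class when $\psi=o(\epsilon\sqrt{\log T})$.

\section{Conclusion}

We have determined the saving in communication that a fully known, first-order similar task can provide in non-convex learning. Below a constant fraction of the dissimilarity floor, the saving is $\exp(\Theta(\epsilon\sqrt{\log T}/\psi))$, up to a logarithmic factor. Polynomial savings from prior knowledge must therefore rest on further structure, such as a small Hessian difference between the meta-objectives themselves.

The results are asymptotic and worst-case, and the constants are far from practical values. Several questions remain. The two bounds differ by the factor $\min\{K^2,\log T\}$ and by the constant in the exponent. We have no matching lower bound for $1\le K<K_0$. Our bound on the Hessian-Lipschitz constant of the hard instance grows with $T$, and fixing that constant gives a different problem. Finally, we do not know whether the speed-up can be attained with polynomial platform computation when the prior objective is non-convex.

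\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}

\emph{Base step.} If the minimizer in \eqref{eq:base} is interior, then $\nabla f(x')+\nabla g(x)+2\tau(x'-x)=0$. Therefore
\[
\norm{\nabla F(x')}\le3\tau\norm{x'-x}\le\epsilon .
\]
Otherwise $\norm{x'-x}=s_0$. Comparing $x'$ with $x$ in \eqref{eq:base} and using the smoothness of $g$ gives
\[
F(x)-F(x')\ge\tau s_0^2/2=\epsilon s_0/6\ge\sqrt2\,\eta_0s_0 .
\]
This is \eqref{eq:inv} for $j=0$.

\emph{Induction step.} Assume \eqref{eq:inv} at level $j<J$, and write $s=s_j$, $\eta=\eta_j$ and $\rho=\rho_j$. The square root in \eqref{eq:inv} is the norm of $(x'-x,s)\in\R^{n+1}$. If $j<j_0$, the triangle inequality proves the claim at level $j+1$. It also does so if an extrapolation is accepted, because the last coordinates of the three pieces then add up to $5s/2\ge s_{j+1}$.

Suppose now that $j\ge j_0$ and that no extrapolation is accepted. Let $y$ and $x'$ be the results of the two descents. Put
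\[
p=(y-x,s),\qquad q=(x'-y,s),\qquad S=\norm p+\norm q,\qquad \Gamma=S^2-\norm{p+q}^2\ge0 .
\]
We know that $F(x)-F(x')\ge\eta S$ and $(\eta_j/\eta_{j+1})^2\ge1+1/J$. Also
\[
\norm{x'-x}^2+s_{j+1}^2\le\norm{p+q}^2+12\gamma s^2 .
\]
It is therefore enough to prove
\begin{equation}\label{eq:goal}
S^2/J+\Gamma\ge12\gamma s^2 .
\end{equation}
If $\vartheta$ is the angle between $p$ and $q$, then
\begin{equation}\label{eq:angle}
\Gamma=\norm p\norm q\,\Big\Vert\frac p{\norm p}-\frac q{\norm q}\Big\Vert^2\ge\norm p\norm q\sin^2\vartheta\ge\frac{\norm p}{\norm q}\dist(x'-y,\R e)^2 .
\end{equation}
We distinguish four cases.
\begin{enumerate}
\item If $\norm q>As$, then $S^2/J\ge s^2/(K\sqrt J)$.
\item If $\norm q>2\norm p$, the last coordinates of the two unit vectors in \eqref{eq:angle} differ by at least $s/(2\norm p)$. Hence $\Gamma\ge s^2/2$.
\item If $\norm q\le2\norm p$ and $\dist(x'-y,\R e)>\rho/2$, then $\Gamma\ge\rho^2/8=s^2/(8\cdot192^2K\sqrt J)$.
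\item Otherwise, $\norm q\le As$ and $\dist(x'-y,\R e)\le\rho/2$.
\end{enumerate}
Each of the first three cases gives \eqref{eq:goal}. We show that the fourth cannot occur.

Since $N\rho\ge As$, in that case $x'$ lies in one of the balls of the extrapolation step. Let $w$ be the chosen minimizer of $f$ on that ball. Then $\norm{w-x'}\le2\rho$ and $f(w)\le f(x')$, so $F(w)\le F(x')+2\psi\rho$. Moreover,
\[
\norm q-\norm{(x'-y,s/2)}\ge\frac{3s^2/4}{2\norm q}\ge\frac{3s}{8A}.
\]
Using $F(y)-F(x')\ge\eta\norm q$ and $\epsilon/18\le\eta\le\psi$, we obtain
\[
F(y)-F(w)-\eta\norm{(w-y,s/2)}\ge\frac{3\eta s}{8A}-2(\eta+\psi)\rho\ge\frac{\epsilon s}{48A}-4\psi\rho=0 .
\]
So $w$ passes the test \eqref{eq:test}, a contradiction. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

A call at level $0$ takes one round. A call at level $j+1$ makes two calls at level $j$, and takes $2N+2$ further rounds if $j\ge j_0$. A call at level $j$ therefore takes at most
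\[
2^j\big(1+(2N+2)2^{-j_0}\big)\le C2^j
\]
rounds.

Let $j^*$ be the least $j$ with $2^j(1+\gamma)^{(j-j_0)_+}>54T$. Then $1\le j^*\le J$ and $\eta_{j^*}s_{j^*}>\Delta$. The algorithm begins by executing $\textsc{Descend}_{j^*}(\theta^0)$. By Lemma~\ref{lem:descent} and Assumption~\ref{as:gap}, this call cannot return. Hence the algorithm outputs an $\epsilon$-FOSP within $C2^{j^*}$ rounds.

If $j^*\le J/2$, then $2^{j^*}\le C\sqrt T$, which is within the claimed bound. Otherwise $j^*-1-j_0\ge J/4-C$, and the minimality of $j^*$ gives
\[
2^{j^*}\le108\,T(1+\gamma)^{-(j^*-1-j_0)_+}\le CTe^{-c\gamma J}.
\]
Since $\gamma J\ge c\sqrt{\log T}/K$, the theorem follows. \qed

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

Taking positive parts, we may assume $0\le w\le y$. Put $h=\norm{y-w}$, which we may take to be positive, and write $a_j=a_j(y)$ and $a_j'=a_j(w)$. If $a_j=0$, then $y_j=w_j=0$ and $a_j'=0$. Define
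\[
k(a',a)=a'\log(a'/a)-a'+a=\sup_{t>0}\{a'\log t-a(t-1)\},
\]
with $k(0,a)=a$.

\emph{Step 1: reduction to relative entropy.} The set $\Xi$ is convex, and $\xi$ minimizes $W_\xi(y)$ over it. So every $\xi'\in\Xi$ satisfies $\sum_j(1-a_j/\xi_j)(\xi_j'-\xi_j)\ge0$. Taking $t=\xi_j'/\xi_j$ above gives
\begin{align*}
W_\xi(w)-W_{\xi'}(w)&=\sum_j\Big(a_j'\log\frac{\xi_j'}{\xi_j}-(\xi_j'-\xi_j)\Big)\\
&\le\sum_jk(a_j',a_j)+\sum_j\Big(\frac{a_j}{\xi_j}-1\Big)(\xi_j'-\xi_j)\le\sum_jk(a_j',a_j).
\end{align*}
It remains to bound the last sum by $7h$. Put $t_j=r_j(y)+r_{j+1}(y)$ and $t_j'=r_j(w)+r_{j+1}(w)$. Then
\[
a_jt_j=y_j^2,\qquad a_j't_j'=w_j^2,\qquad t_j'\le t_j\le t_j'+2h .
\]

\emph{Step 2: indices with $a_j'\le a_j$ and $a_j>0$.} Here $k(a_j',a_j)\le(a_j-a_j')^2/a_j\le a_j$. Those with $r_j(y)\le h$ therefore contribute at most $h$ in total. For the others, $t_j>h$ and
\[
a_j-a_j'\le\frac{y_j^2-w_j^2}{t_j}\le\frac{2y_j(y_j-w_j)}{t_j}.
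\]
Thus $k(a_j',a_j)\le4(y_j-w_j)^2/t_j$, and they contribute at most $4h$.

\emph{Step 3: indices with $a_j'>a_j$.} Here $k(a_j',a_j)=a_j'\,\omega(a_j'/a_j)$, where $\omega(q)=\log q-1+1/q$ is nonnegative and increasing on $[1,\infty)$. Also
\[
a_j'/a_j\le t_j/t_j'\le1+2h/r_j(w).
\]
The intervals $(r_{j+1}(w),r_j(w)]$ are disjoint and have lengths $a_j'$. These indices therefore contribute at most
\[
\int_0^\infty\omega(1+2h/r)\,dr=2h\int_0^\infty\Big(\log\big(1+\tfrac1u\big)-\frac1{1+u}\Big)du=2h\Big[u\log\big(1+\tfrac1u\big)\Big]_0^\infty=2h .
\]
The total is at most $7h$. \qed

\section{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}

Let $Z$ be the set of points within distance less than $\delta$ of $z^0$ at which $Q$ is differentiable. For each $z\in Z$, choose a minimizer $y$ in \eqref{eq:Q} and a sequence $\xi$ attaining $P(y)$. Write $b=\nabla Q(z)$ and $\rho=\norm{z-y}$.

The function $h\mapsto Q(z+h)$ lies below the two convex functions $W_\xi(y+h)+B\rho$ and $W_\xi(y)+B\norm{z+h-y}$, and touches both at $h=0$. So $b$ is a subgradient of both, and
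\begin{equation}\label{eq:sub}
b=\sum_j\pi_ju_j\ \text{ with }u_j\in\partial r_j(y),\qquad \norm b\le B,\qquad z-y=\rho b/B .
\end{equation}
Each $u_j$ is nonnegative and is supported on the indices $k\ge j$ with $y_k\ge0$. If $r_j(y)>0$, then $u_j=(y_+)_{\ge j}/r_j(y)$, where the subscript means that the coordinates before $j$ are set to zero. In particular $b\ge0$ and $y\le z$, and $\norm b=B$ whenever $\rho>0$.

Let $\rho^*$ be the supremum of $\rho$ over $Z$. It is finite because $B\rho\le md$.

\subsection*{Case 1: $\rho^*\le1/200$}

Every chosen $y$ now satisfies $\norm{y-z^0}\le1/100$. We use two consequences of the optimality of $\xi$.
\begin{itemize}
\item If $\pi_j>0$, we may multiply $\xi_j,\dots,\xi_d$ by a factor slightly above one. Hence $r_j(y)\le\sum_{k\ge j}\xi_k\le md$.
\item If $\xi_j>1$, let $l$ be the last index with $\xi_l=\xi_j$. We may multiply $\xi_j,\dots,\xi_l$ by a factor slightly below one. Hence $r_j(y)\ge\sum_{k=j}^la_k(y)\ge\xi_j>1$.
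\end{itemize}
Since $r_d(y)<1$, we have $\xi_d=1$, and so $\sum_j\pi_j=E$.

Write $r_j=r_j(z^0)$. If $\pi_j>0$ and $j\ge2$, then $\xi_{j-1}>1$, so $r_{j-1}\ge9/10$. As $z^0$ is open, it follows that
\begin{equation}\label{eq:range}
\pi_j>0\quad\Longrightarrow\quad 1/5\le r_j\le2md .
\end{equation}

Define $\bar v_k=(z_k^0)_+/r_k$ if $1/10\le r_k\le2md$, and $\bar v_k=0$ otherwise. This vector depends only on $z^0$. In that range,
\[
\bar v_k^2=1-r_{k+1}^2/r_k^2\le\min\{1,\,2\log(r_k/r_{k+1})\}.
\]
Use the bound $1$ for the last index in the range, and telescope the others. For $j$ as in \eqref{eq:range}, this gives
\[
\norm{\bar v}^2\le1+2\log(20md),\qquad \norm{\bar v_{\ge j}}^2\le1+2\log(10r_j)\le(10r_j)^2 .
\]
In the same range $(z_k^0)_+\bar v_k\ge r_k-r_{k+1}$, so $\ip{(z_+^0)_{\ge j}}{\bar v}\ge r_j-1/10\ge r_j/2$. Consequently
\[
\ip{u_j}{\bar v}\ge\frac{r_j/2-10r_j/100}{r_j+1/100}\ge\frac13 .
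\]
Thus $\ip b{\bar v}\ge E/3$ throughout $Z$, and we take $v=\bar v/\norm{\bar v}$.

\subsection*{Case 2: $\rho^*>1/200$}

Now $5B\delta\le\rho^*$. We first derive a comparison inequality. Let $z,z'\in Z$, let $D\ge0$, and put $w=z'-D$. The symbols $y,\xi,b,\rho$ refer to $z$.

Apply Lemma~\ref{lem:entropy} to the coordinatewise minimum of $y$ and $w$. By the monotonicity of $P$ and the convexity of $W_\xi$,
\[
P(w)\ge P(y)-\ip b{(y-w)_+}-7\norm{(y-w)_+}.
\]
We have $(y-w)_+\le D+(z-z')_+$ and $\norm{z-z'}\le2\delta$. Also $P(y)=Q(z)-B\rho\ge Q(z')-2B\delta-B\rho$. Therefore
\begin{equation}\label{eq:compare}
\ip bD\ge Q(z')-P(z'-D)-B\rho-7\norm D-\rho^* .
\end{equation}

For a point of $Z$ with $\rho>\rho^*/2$, call an index $j$ \emph{outer} if $r_j(y)\ge16\rho$. The outer indices form an initial segment. Put $b^{\rm out}=\sum_{j\text{ outer}}\pi_ju_j$, so that $0\le b^{\rm out}\le b$.

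\medskip
\emph{Case 2a: some point with $\rho>\rho^*/2$ has $\norm{b^{\rm out}}\ge B/2$.} We work first at this point. We have $b^{\rm out}_k=\omega_k(y_k)_+$, where
\[
\omega_k=\sum_{j\le k,\ j\text{ outer}}\frac{\pi_j}{r_j(y)} .
\]
If $l$ is the last outer index, then $\omega_k\le\omega_l$ for all $k$, with equality for $k\ge l$. Hence $\omega_lr_l(y)\le\norm{b^{\rm out}}\le B$. So $t=16\rho/B$ satisfies $t\omega_k\le1$ for all $k$.

Let $w=y-tb^{\rm out}$. Then $(w_k)_+^2\le(1-t\omega_k)(y_k)_+^2$. For outer $j$, it follows that
\[
r_j(w)^2\le r_j(y)^2-t\,r_j(y)\ip{u_j}{b^{\rm out}},\qquad\text{so}\qquad r_j(w)\le r_j(y)-\tfrac t2\ip{u_j}{b^{\rm out}} .
\]
The other tail norms do not increase. Thus
\[
P(w)\le W_\xi(w)\le P(y)-\tfrac t2\norm{b^{\rm out}}^2\le Q(z)-3B\rho .
\]

Rename this point $z'$ and its distance $\rho'$, and set $D=z'-w\ge0$. Then $0<\norm D\le17\rho'$. At every point of $Z$, inequality \eqref{eq:compare} and $\rho^*<2\rho'$ give
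\[
\ip bD\ge3000\rho'-1000\rho^*-119\rho'-\rho^*\ge879\rho'\ge50\norm D .
\]
Take $v=D/\norm D$.

\medskip
\emph{Case 2b: every point with $\rho>\rho^*/2$ has $\norm{b^{\rm out}}<B/2$.} Choose $z'\in Z$ whose minimizer $y'$ is at distance at least $0.9\rho^*$, and put $D=z'-y'\ge0$. At every point with $\rho\le\rho^*/2$, inequality \eqref{eq:compare} gives
\[
\ip bD\ge(900-500-7-1)\rho^*\ge300\norm D .
\]

Now take a point with $\rho>\rho^*/2$, and let $l$ be its first index that is not outer. Then $\norm{b_{\ge l}}\ge\norm{b-b^{\rm out}}\ge B/2$. On the support of $b$ we have $y_k\ge0$, so $z_k\ge\rho b_k/B$ by \eqref{eq:sub}. Hence
\[
\ip b{(z_+^0)_{\ge l}}\ge B\rho/4-B\delta\ge124\rho^*,\qquad r_l(z^0)\le17\rho+\delta\le18\rho^* .
\]
Let $l_0$ be the first index with $r_{l_0}(z^0)\le18\rho^*$, and put $D'=(z_+^0)_{\ge l_0}$. This vector does not depend on the chosen point, and $l_0\le l$. So $D'\ne0$ and $\ip b{D'}\ge6\norm{D'}$.

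All the vectors involved are nonnegative. The unit vector $v$ in the direction of $D/\norm D+D'/\norm{D'}$ therefore satisfies $\ip bv\ge3$ throughout $Z$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection*{Step 1: gates}

Let $\chi(t)=\min\{1/2,\,2(t-1/10)_+\}$. For $i\in\{1,2\}$, define $\sigma^i:\R^d\to\R^d$ by
\[
\sigma^i_1(x)=x_1+\tfrac25,\qquad
\sigma^i_j(x)=x_j-\tfrac1{10}+\mathbf 1\{j\equiv i\bmod2\}\,\chi(x_{j-1})\quad(j\ge2).
\]
This map is $3$-Lipschitz, and $\sigma^i(x+v)\ge\sigma^i(x)+v$ for $v\ge0$. Put
\[
V(x)=\norm{(x+\tfrac1{10}\mathbf 1)_-},\qquad \Phi_i(x)=V(x)-Q(\sigma^i(x)).
\]
Each $\Phi_i$ is nonincreasing and $G$-Lipschitz with $G=3001$. It is at least $-md$ everywhere, and it is at most $0$ on the ball of radius $1/10$ about the origin.

We claim that \emph{if $|x_d|\le1/100$ and all $x_j\ge-1/5$, then $\sigma^1(x)$ or $\sigma^2(x)$ is open.} Both vectors have first coordinate at least $1/5$ and last coordinate at most $1/2$. Suppose that $z=\sigma^i(x)$ is not open. Then some $j_i\ge2$ has $r_{j_i-1}(z)\ge9/10$ and $r_{j_i}(z)<1/5$. So $z_{j_i-1}>0.87$, and hence $x_{j_i-1}>0.47$.

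If $j_i\equiv i\pmod 2$, the gate would give $z_{j_i}\ge-1/5-1/10+1/2=1/5$, which is impossible. So if neither vector is open, then $j_1$ and $j_2$ have different parities. Say $j_1<j_2$, the other case being symmetric. Then
\[
r_{j_1}(\sigma^1(x))\ge\sigma^1_{j_2-1}(x)>0.37,
\]
a contradiction. This proves the claim.

\subsection*{Step 2: smoothing}

We use the following theorem of Lasry and Lions \cite{ll}. If $u$ is bounded and uniformly continuous on a Hilbert space and $t>0$, then
\[
x\mapsto\sup_a\inf_b\Big\{u(x+a+b)+\frac{\norm b^2}{2t}-\frac{\norm a^2}t\Big\}
\]
is $(2/t)$-smooth. If $u$ is $G$-Lipschitz, one may restrict to $\norm a\le Gt$ and $\norm b\le2Gt$. The operation is then local, so by truncation boundedness is not needed.

Apply this to $\Phi_i$ with $t=\delta/(16G)$. Then convolve with a smooth probability density supported in the ball of radius $Gt$. The result $\Psi_i$ is $C^\infty$ and $(32G/\delta)$-smooth, and its third derivative is bounded. From the formula, $\Psi_i\ge-md$ and $\Psi_i(0)\le0$. The formula also shows that, for every real $c'$,
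\begin{equation}\label{eq:order}
\Phi_i(x+h)\le\Phi_i(x'+h)+c'\ \text{ for all }\norm h\le\delta/4
\quad\Longrightarrow\quad\Psi_i(x)\le\Psi_i(x')+c' .
\end{equation}
In particular, $\Psi_i$ is $G$-Lipschitz and $\nabla\Psi_i\le0$. We need three further properties. Let $\Pi_k$ be the projection onto the first $k$ coordinates.

\medskip
\emph{(P1) If $k\ge1$, $k\equiv i\pmod2$, and $|x_j|\le1/100$ for all $j>k$, then $\Psi_i=\Psi_i\circ\Pi_k$ near $x$.}

Suppose that all coordinates after $k$ have absolute value at most $1/50$. Node $i$ has no gate at $k+1$, and its later gates vanish. So $\sigma^i_j<0$ for all $j>k$. These coordinates then affect neither $Q\circ\sigma^i$ nor $V$. Apply \eqref{eq:order} in both directions.

\medskip
\emph{(P2) If $|x_d|\le1/100$, then $\norm{\nabla\Psi_i(x)}\ge\kappa$ for some $i$.}

Suppose first that some $x_j<-1/5$. Then $V(x)\ge1/10$. Throughout the ball of radius $\delta$ about $x$, the function $V$ decreases at rate at least $1/2$ along the unit vector $v=(x+\frac1{10}\mathbf1)_-/V(x)\ge0$. So does $\Phi_i$, because $Q\circ\sigma^i$ is nondecreasing.

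Otherwise, some $z^0=\sigma^i(x)$ is open, and we take $v$ from Lemma~\ref{lem:ascent}. Since $Q$ is Lipschitz, it increases at rate at least $\kappa$ along $v$ throughout the ball of radius $\delta$ about $z^0$. For $\norm h\le\delta/4$ and small $s>0$, we get
\[
Q(\sigma^i(x+h+sv))\ge Q(\sigma^i(x+h)+sv)\ge Q(\sigma^i(x+h))+\kappa s ,
\]
while $V$ does not increase. In both cases, \eqref{eq:order} gives $\ip{\nabla\Psi_i(x)}v\le-\kappa$.

\medskip
\emph{(P3) For all $x$, $\ip{\nabla\Psi_i(x)}x\ge-3000\,md$.}

Let $s>0$. The definitions give
\[
V((1+s)x)\ge V(x),\qquad \sigma^i((1+s)x)\le(1+s)\sigma^i(x)+2s\mathbf1,\qquad Q((1+s)z)\le(1+s)Q(z).
\]
Hence $\Phi_i((1+s)x)\ge\Phi_i(x)-s(md+2B\sqrt d)$. Apply this at $x+h$ with $\norm h\le\delta/4$, and use the Lipschitz bound:
\[
\Phi_i((1+s)x+h)\ge\Phi_i(x+h)-s(md+2B\sqrt d+1).
\]
Now use \eqref{eq:order} and let $s\to0$.

\subsection*{Step 3: embedding}

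Put $R_0=30000\,md/\kappa$. By rescaling fixed smooth radial profiles, choose the following two maps on $\R^n$.
\begin{itemize}
\item A $1$-Lipschitz map $\varsigma:\R^n\to\R^n$ that is the identity for $\norm\theta\le3R_0$ and satisfies $\norm{\varsigma}\le4R_0$.
\item A radial function $q$ that vanishes for $\norm\theta\le R_0$. Its radial derivative lies in $[0,3G]$ and equals $3G$ for $\norm\theta\ge2R_0$.
\end{itemize}
For a matrix $U=(U_1,\dots,U_d)\in\R^{n\times d}$ with orthonormal columns, define
\[
\ell_i(\theta)=\Psi_i\big(U^\top\varsigma(\theta)\big)+q(\theta).
\]
Each $\ell_i$ is $4G$-Lipschitz, has a bounded third derivative, and satisfies $\ell_i(0)-\inf\ell_i\le md$. Since $R_0\ge1$, it is $H$-smooth for an absolute constant $H$, which we take to be at least $16G^2$.

Call $\theta$ \emph{unfinished} if $|\ip{U_d}{\varsigma(\theta)}|\le1/100$. For such a point, write $g_i=\nabla\ell_i(\theta)$ and $\Sigma=(\norm{g_1}^2+\norm{g_2}^2)^{1/2}$. We claim that
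\begin{equation}\label{eq:large}
\Sigma\ge0.99\,\kappa,\qquad\norm{g_1+g_2}\ge0.98\,\Sigma .
\end{equation}

If $\norm\theta\ge2R_0$, both $g_i$ lie within $G$ of one vector of norm $3G$. Then $\norm{g_i}\ge2G$ and $\ip{g_1}{g_2}>0$, which gives \eqref{eq:large}.

If $\norm\theta<2R_0$, put $x=U^\top\theta$ and $t=\norm{\nabla q(\theta)}$. Since $t=0$ for $\norm\theta\le R_0$, property (P3) gives, for $i,k\in\{1,2\}$,
\[
\ip{g_i}{g_k}\ge\ip{\nabla\Psi_i(x)}{\nabla\Psi_k(x)}+t^2-\frac{2t\kappa}{10}\ge\ip{\nabla\Psi_i(x)}{\nabla\Psi_k(x)}-\frac{\kappa^2}{100}.
\]
By (P2), $\Sigma^2\ge0.99\kappa^2$. Since both $\nabla\Psi_i$ are nonpositive, $\ip{g_1}{g_2}\ge-\kappa^2/100$. Together these give \eqref{eq:large}.

\subsection*{Step 4: one coordinate per round}

Draw $U$ uniformly, and consider a protocol with $R\le d-2$ rounds. Let $k_i(t)$ be the member of $\{t,t+1\}$ that is congruent to $i$ modulo $2$. Define a simulated run in which the queries of node $i$ in round $t$ are answered from the function
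\[
\theta\mapsto\Psi_i\big(\Pi_{k_i(t)}U^\top\varsigma(\theta)\big)+q(\theta).
\]

Fix the random bits of the protocol. In the simulated run, all information available before round $t$ is determined by $U_1,\dots,U_t$. The queries of node $i$ in round $t$ are determined by $U_1,\dots,U_{k_i(t)}$. The output is determined by $U_1,\dots,U_{R+1}$.

Let $\theta$ be determined by $U_1,\dots,U_k$, and let $j>k$. Conditionally on those columns, $U_j$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. The standard bound for spherical caps gives
\[
\Pr\big\{|\ip{U_j}{\varsigma(\theta)}|>1/100\big\}\le2\exp\Big(-\frac{n-d}{2(400R_0)^2}\Big).
\]
The queries and the output account for at most $(2MR+1)d$ such events. If $n\ge d+CR_0^2\log(Md)$, then with probability at least $3/4$ none of them occurs.

In that case, (P1) and induction over the queries show that the real run equals the simulated run. Its output is unfinished, because $d>R+1$. By averaging, some fixed $U$ makes the output unfinished with probability at least $3/4$ over the random bits of the protocol.

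\subsection*{Step 5: scaling}

Put $K_0=50G$ and $s=\psi H/(4G\tau)$. Choose
\[
E=\frac{75G}K\sqrt{1+2\log(20T)},\qquad
d=\Big\lfloor\frac{16G^2}H\cdot\frac{Te^{-E}}{K^2}\Big\rfloor,\qquad
F_i(\theta)=\frac{\psi s}{4G}\,\ell_i(\theta/s).
\]
Take $\theta^0=0$, $f=0$, $\lambda=0$ and $w_1=w_2=1/2$. For suitable $c$ and $C$, the number \eqref{eq:lower} is at most $d-2$. If $d<2$, there is nothing to prove.

Each $F_i$ is $\psi$-Lipschitz and $\tau$-smooth, and
\[
F_i(0)-\inf F_i\le\frac{\psi^2H\,md}{16G^2\tau}\le\Delta .
\]
So Assumptions~\ref{as:gap} and~\ref{as:sim} hold. Since $md\le T/K^2$ and $K\ge K_0$, definition \eqref{eq:kappa} gives $\kappa\ge25G/K$. It follows that $R_0\le CT$, so the dimension in the theorem suffices for Step 4.

Finally, whenever $\theta/s$ is unfinished, \eqref{eq:large} gives
\begin{equation}\label{eq:final}
\norm{\nabla F(\theta)}\ge\frac\psi{4G}\cdot\frac\kappa6\ge\frac{25}{24}\,\epsilon>\epsilon .
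\end{equation}
Together with Step 4, this proves the theorem. \qed

\section{Proof of Corollary \ref{cor:maml}}\label{app:maml}

Let $L_i^s=L_i^q=L_i$ be the two functions built in Step 5 with $\tau=\mu$, and define $F_i$ by \eqref{eq:maml}. A gradient step of size $\alpha\le1/\mu$ does not increase $L_i$, so $F_i(0)\le L_i(0)$. Also $\inf F_i\ge\inf L_i$. Hence the initial gap is at most $\Delta$.

The formula for $\nabla F_i$ in the proof of Lemma~\ref{lem:maml} gives
\[
\norm{\nabla F_i(\theta)-\nabla L_i(\theta)}\le\big((1+\alpha\mu)^2-1\big)\norm{\nabla L_i(\theta)}\le0.44\,\norm{\nabla L_i(\theta)} .
\]
If $\theta/s$ is unfinished, \eqref{eq:large} therefore yields
\[
\norm{\nabla F(\theta)}\ge\frac\psi{4G}\cdot\frac{0.98-0.44\sqrt2}2\,\Sigma\ge\frac\psi{4G}\cdot\frac\kappa6 .
\]
So \eqref{eq:final} still holds. Step 4 applies unchanged to queries of the losses. A query of the meta-objective $F_i$ can be simulated by two queries of $L_i$, which only doubles $M$. \qed

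\end{document}
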